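# Finite Elements with Smooth Switch Detection for Direct Optimal Control of Dissipative Filippov Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a variant of Finite Elements with Switch Detection (FESD) that consists of smooth equations only. It applies to Filippov systems with $C^\infty$ data whose jumps are gradients of the switching functions in a smooth metric, and whose active switching surfaces meet transversally. Nothing is assumed about the trajectories: they may graze, leave sliding modes, switch simultaneously or switch infinitely often. The method follows the central path of Stewart's linear program and merges cross complementarity and step equilibration into one equation for the step size. For any order $p$, with $24p$ Radau IIA stages and a large number $N$ of elements, we prove that the equations have a unique and regular solution. Its error is $O(N^{-p})$, uniformly over bounded sets of initial values and constant controls. The limits of the numerical sensitivities form a conservative Jacobian of the exact flow, so they equal the exact sensitivity almost everywhere. On a fixed control grid, optimal control with convex control constraints becomes a smooth nonlinear program. Limits of its stationary points are stationary for a conservative gradient of the exact objective.

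## 1 Introduction

We study discretizations, for use inside an optimizer, of the piecewise smooth system

$$\dot x=f(x,u)+G(x)\nabla g(x)\theta,\qquad \theta\in\arg\min_{\tilde\theta\in\Theta}\ g(x)\cdot\tilde\theta. \tag{1}$$

Here $\Theta$ is a product of unit simplices and $G(x)$ is symmetric positive definite. This is Stewart's form [18, 19] of a Filippov system with dissipative jumps. It covers relay feedback with a symmetric positive definite coupling matrix, and dry friction at independent one-dimensional contacts with constant friction bounds.

A direct method needs discrete equations that are well posed for every control, a high order of accuracy, and correct derivatives. These properties should not depend on nondegenerate switching, because an optimizer passes through degenerate trajectories whenever it creates or removes a switch.

*Related work:* Stewart and Anitescu [20] showed that time-stepping gives wrong sensitivities, and that smoothing with a parameter $\sigma$ repairs them if the step size is $o(\sigma)$. On a uniform grid this takes more than $1/\sigma$ steps. Smoothing of the continuous problem is studied further in [21]. Stewart's integrator [18] has arbitrary order under nondegeneracy assumptions, but locates events by an external routine.

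Building on Baumrucker and Biegler [2], Nurkanović, Sperl, Albrecht and Diehl [15] introduced FESD, which locates events by complementarity conditions. They prove high order for finitely many nondegenerate crossings and entries into sliding, and convergence of sensitivities when switches occur one at a time. Their system is overdetermined, its solvability is assumed, and its solution map is discontinuous. They leave open whether discrete solutions are unique and whether all their limits are Filippov solutions. The extensions and solvers in [10, 13, 14, 16] retain complementarity constraints.

Several of our tools come from elsewhere. Central paths smooth contact models in [9], and length in the barrier metric measures the work of interior-point methods [12]. Step size control by a difference equation appears in [7], and the difficulty of differentiating through it in [5]. Subdivision by Taylor polynomials goes back to Yomdin [22]. Our variation bound uses a convex set of the type introduced by Dupuis and Ishii [4]. Conservative Jacobians are due to Bolte and Pauwels [3], and were obtained for flows of Lipschitz vector fields in [11].

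*Contributions:* For smooth data and transversal switching surfaces (Assumption 1), we obtain all three properties with no hypothesis on the trajectory. To our knowledge, no earlier method has been shown to combine them.

The discrete equations are square, smooth and uniquely solvable, and every prescribed order can be reached (Theorem 7). For this variant and this class of systems, that answers the three questions of existence, uniqueness and limit points in [15]. The numerical sensitivities, including their dependence through the moving grid, satisfy in the limit the chain rule almost everywhere on every Lipschitz curve of data (Theorems 8 and 9).

The main estimate is Theorem 5. In the barrier metric, every smoothed trajectory has length $O(\sigma^{-\gamma})$ for each $\gamma>0$. This reduces the number of steps needed to resolve the smoothing from $1/\sigma$ to an arbitrarily small power of $1/\sigma$.

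*Organization of the paper:* Section 2 treats the continuous system and Section 3 defines the method. Section 4 contains the convergence theory, which Section 5 applies to optimal control. Section 6 summarizes the results and their limits. Three auxiliary lemmas are in the appendix.

*Notation:* We write $a\cdot b$ for the scalar product, $a\circ b$ for the componentwise product and $e$ for a vector of ones. The Jacobian of $g$ is $\mathrm Dg=\nabla g^\top$. Superscripts $\pm$ denote one-sided limits in time, and BV means bounded variation.

## 2 Dissipative piecewise smooth differential equations

### 2.1 Stewart's form

The modes $1,\dots,n_f$ are divided into $n_{\rm sys}$ blocks. The matrix $E$ sums over each block, and $\Theta=\{\theta\ge0: E\theta=e\}$. We append constant controls to the state, extend $G$ by an identity block, and drop $u$.

Let $F$ have the columns $f_i=f/n_{\rm sys}+G\nabla g_i$, so that (1) reads $\dot x=F(x)\theta$. Stewart's matrix is $M=\nabla g^\top F$. Let $\lambda_i^*(x)$ be $g_i(x)$ minus the minimum of $g(x)$ over the block of $i$. The active set is $\mathcal I(x)=\{i:\lambda_i^*(x)=0\}$.

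All index sets $I$ below meet every block. Put $\mathcal T=\ker E$, and let $\mathcal T_I$ consist of the vectors in $\mathcal T$ supported in $I$. The orthogonal projections onto these spaces are $\pi$ and $\pi_I$.

**Assumption 1.**

(a) The functions $f$, $G$ and $\nabla g$ are $C^\infty$ and bounded together with all derivatives. The matrix $G$ is symmetric and uniformly positive definite.

(b) For every $x$, the matrix $\nabla g(x)$ is injective on $\mathcal T_{\mathcal I(x)}$.

For example, a relay system $\dot x\in f(x)-b(x)\,\mathrm{sign}(c(x))$ has the form (1) and satisfies (b) if $\nabla c^\top b$ is symmetric positive definite. Take the blocks $(c_k,-c_k)$, and let $G$ be $b(\nabla c^\top b)^{-1}b^\top$ plus the orthogonal projector onto $\ker\nabla c^\top$.

We fix a horizon $T$ and a ball $\mathcal K$ of initial values, so all curves below stay in a fixed compact set. Constants may depend on the data, on $T$ and $\mathcal K$, and on the parameters $\gamma,k,p,n_s$ introduced later. They do not depend on $\sigma$, $N$ or the trajectory. We always take $\sigma$ small enough.

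On $\mathcal T$ the matrix $M$ equals $\nabla g^\top G\nabla g$. Assumption 1(b) and compactness therefore give

$$\zeta\cdot\big(M(x)+\mathrm{diag}\,\lambda^*(x)\big)\zeta\ge c|\zeta|^2\qquad(\zeta\in\mathcal T). \tag{2}$$

### 2.2 The central path

For $\sigma>0$ the equations

$$\lambda=g(x)-E^\top\mu,\qquad E\theta=e,\qquad\theta\circ\lambda=\sigma e \tag{3}$$

have a unique solution with $\theta>0$. Indeed, in each block $\mu$ is the only root below $\min g_i$ of $\sum\sigma/(g_i-\mu)=1$, and this root is simple. Moreover, $0\le\lambda_i-\lambda_i^*(x)\le n_f\sigma$.

Put $f_\sigma(x)=F(x)\theta$ and $m=\log\lambda$, componentwise. A *smoothed solution* solves $\dot x=f_\sigma(x)$. Differentiating (3) gives

$$\mathrm dm_i=\frac{\theta_i}{\sigma}\Big(\mathrm dg_i-\frac{\sum_j\theta_j^2\,\mathrm dg_j}{\sum_j\theta_j^2}\Big),\qquad \mathrm d\theta=-\theta\circ\mathrm dm=-W\mathrm dg, \tag{4}$$

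with sums over the block of $i$. Here $W=\sum w_{ij}\alpha_{ij}\alpha_{ij}^\top$, summed over pairs $i<j$ in a common block. The vector $\alpha_{ij}$ is the difference of the $i$-th and $j$-th unit vectors, and $w_{ij}=\theta_i^2\theta_j^2/(\sigma\sum_k\theta_k^2)$.

By (4), the derivatives of order $k\ge1$ of $\theta$, $m$ and $f_\sigma$ with respect to $x$ are $O(\sigma^{-k})$. Along smoothed solutions, therefore,

$$|m^{(k)}(t)|\le C\sigma^{-k}. \tag{5}$$

**Lemma 2.** *Solutions of (1) exist and are unique, and so are their multipliers up to null sets. Exact and smoothed solutions are Lipschitz in the initial value, uniformly in $\sigma$. An exact and a smoothed solution with the same initial value differ by at most $C\sqrt{\sigma t}$ at time $t$. Furthermore,*

$$(x-x')\cdot G(x)^{-1}\big(f_\sigma(x)-f_\sigma(x')\big)\le C|x-x'|^2. \tag{6}$$

*Proof.* Existence is classical [6]. For $\theta,\theta'\in\Theta$, Taylor's formula gives

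$$(x-x')\cdot G(x)^{-1}\big(F(x)\theta-F(x')\theta'\big)=(\theta-\theta')\cdot\big(g(x)-g(x')\big)+O(|x-x'|^2).$$

The first term on the right equals $(\theta-\theta')\cdot(\lambda-\lambda')$, where $\lambda=\lambda^*(x)$ for exact solutions. It is nonpositive for two exact or two smoothed solutions, and at most $n_f\sigma$ for one of each. This proves (6), and Gronwall's lemma applied to $(x-x')\cdot G(x)^{-1}(x-x')$ proves the estimates. Multipliers are unique by Assumption 1(b). ∎

We write $X(\xi)$ and $X^\sigma(\xi)$ for the exact and the smoothed state at time $T$ with initial value $\xi$.

### 2.3 Fixed active set

An *arc with index set $I$* is a triple $(\bar x,\bar\theta,\bar\lambda)$ that satisfies

$$\dot{\bar x}=F(\bar x)\bar\theta,\quad E\bar\theta=e,\quad\pi\bar\lambda=\pi g(\bar x),\quad\bar\lambda_i=0\ (i\in I),\quad\bar\theta_i=0\ (i\notin I).$$

No signs are imposed. Along an arc, $\bar M(t)$ denotes the symmetric operator $\pi(M(\bar x)+\mathrm{diag}\,\bar\lambda)$ on $\mathcal T$.

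**Lemma 3.** *Let $\dot x=F(x)\theta$ with $\theta\in\Theta$ on a sufficiently short interval, and let $\varepsilon$ be sufficiently small. Suppose that*

$$\lambda_i^*(x(t))\le\varepsilon\quad(i\in I),\qquad\int\theta_i\,\mathrm dt\le\varepsilon\quad(i\notin I). \tag{7}$$

*Then there is an arc with index set $I$ such that*

$$|x-\bar x|+|\lambda^*(x)-\bar\lambda|+\Big|\int_a^b(\theta-\bar\theta)\,\mathrm dt\Big|\le C\varepsilon$$

*for all $a,b$ in the interval. The time derivatives of the arc of each order are uniformly bounded, and $\bar M$ is uniformly positive definite.*

*Proof.* By (2), $M_I=\pi_IM|_{\mathcal T_I}$ is uniformly positive definite on a ball of fixed radius around the initial point. On this ball the conditions $E\vartheta=e$, $\operatorname{supp}\vartheta\subset I$ and $\pi_IM\vartheta=0$ define a smooth function $\vartheta(x)$.

Since $\pi_Ig(x)=O(\varepsilon)$, the inverse function theorem gives a zero of $\pi_Ig$ within $C\varepsilon$ of the initial point. Let $\bar x$ be the trajectory of $F\vartheta$ from this zero, and put $\bar\theta=\vartheta(\bar x)$. This defines an arc.

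Solving $\frac{\mathrm d}{\mathrm dt}\pi_Ig(x)=\pi_IM\theta$ for the components in $I$ yields

$$\theta-\vartheta(x)=M_I^{-1}\tfrac{\mathrm d}{\mathrm dt}\pi_Ig(x)+O\Big(\sum_{i\notin I}\theta_i\Big).$$

After integration by parts, the integrals of $\theta-\vartheta(x)$ and of $F(x)(\theta-\vartheta(x))$ over any subinterval are $O(\varepsilon)$. Gronwall's lemma gives $x-\bar x=O(\varepsilon)$, and the other estimates follow. The claim on $\bar M$ follows from (2). ∎

### 2.4 Active-set changes

A solution may switch infinitely often. The next lemma shows that on a short interval only boundedly many switches matter at any given order.

**Lemma 4.** *For every $k\ge1$ there is a constant $C$ with the following property. For any solution of (1), any interval of sufficiently small length $\tau$ splits into at most $C$ subintervals, on each of which (7) holds for some $I$ with $\varepsilon=C\tau^k$.*

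*Proof.* *Step 1: a polynomial model.* Fix $\theta^\circ\in\Theta$ and consider, on $\mathcal T$,

$$\dot{\tilde z}=P(t)(\tilde\theta-\theta^\circ)+b(t),\qquad\tilde\theta\in\arg\min_{\theta\in\Theta}\tilde z\cdot\theta. \tag{8}$$

Here $P$ and $b$ are polynomials of degree at most $k$, and $P$ is symmetric positive definite. As in Lemma 2, solutions exist and are unique forward in time. We claim that the number of active-set changes is bounded in terms of $k$ and $n_f$.

Let $\theta^I(t)$ minimize $\frac12(\theta-\theta^\circ)\cdot P(\theta-\theta^\circ)+b\cdot\theta$ over the points of $\Theta$ supported in $I$. Let $V_I(t)$ be the minimum, and put $v^I=P(\theta^I-\theta^\circ)+b$. These functions are semialgebraic in $t$ and the coefficients. Hence boundedly many points divide the time interval into open intervals on which all $v_i^I-v_j^I$ and all $V_I-V_{I'}$ have constant sign.

In one such interval, let $I$ be the active set at a time $t_1$. Let $I'\subset I$ collect, for each block, the indices of $I$ with the smallest $v_i^I$. By optimality, $\theta^I$ is supported in $I'$. So the solution has velocity $v^I$ and active set $I'$ until some $j\notin I$ becomes active.

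For this to happen, $v_j^I<v_i^I$ must hold for the $i\in I'$ in the block of $j$, at some time and hence at all times. The new active set $I''$ contains $I'\cup\{j\}$, so $\theta^I$ is feasible but not optimal for it. Thus $V_{I''}<V_I$. At most $2^{n_f}$ such events follow $t_1$. Since $t_1$ was arbitrary, the claim holds.

*Step 2: induction.* For $k=1$, take for $I$ the union of all active sets on the interval.

Suppose the lemma holds for $k$, and apply Lemma 3 on one of the subintervals. Since $\lambda^*(x)\circ\theta=0$, the function $z=\pi g(x)$ satisfies

$$\dot z=\pi\big(M(\bar x)+\mathrm{diag}\,\bar\lambda\big)\theta+O(\tau^k)=P(t)(\theta-\theta^\circ)+b(t)+O(\tau^k),$$

where $P$ and $b$ are Taylor polynomials and $P$ is uniformly positive definite.

Let $\tilde z$ solve (8) with the same initial value. We have $(\theta-\tilde\theta)\cdot(z-\tilde z)\le0$. Gronwall's lemma in the metric $P^{-1}$ gives $z-\tilde z=O(\tau^{k+1})$. Multiplying the difference of the equations by $P^{-1}$ and integrating by parts gives $\int_a^b(\theta-\tilde\theta)=O(\tau^{k+1})$.

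So (7) holds with $\varepsilon=C\tau^{k+1}$ on every interval where the active set of $\tilde z$ is constant. ∎

## 3 Finite Elements with Smooth Switch Detection

### 3.1 A limitation of exact cross complementarity

In FESD a new arc needs an element of its own. This can trap a local optimizer on arbitrarily fine grids.

**Example 1.** For $|q|\le\frac18$, minimize $-q-x(1)$ subject to

$$\dot x\in-2t-\mathrm{sign}(x),\qquad x(0)=q-\tfrac14,$$

with time as a second state. For $q\le0$ the solution is $q-(t-\frac12)^2$. For $q>0$ it reaches zero, slides, and leaves at $t=\frac12$. The exact objective $\frac14-q-\min(q,0)$ is strictly decreasing.

Apply the method of [15] with an even number of Radau IIA elements and at least two stages. The exact solution for $q=0$ on the uniform grid is feasible.

At nearby feasible points every element has a stage with $x<0$. Cross complementarity then forces the mode of $\{x<0\}$ at all stages, and step equilibration forces a uniform grid. Thus $q=x(\frac12)\le0$. Hence $q=0$ is a strict local minimizer of the discrete problem, however many elements are used.

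### 3.2 Algorithmic ingredients

Take two points $(\theta,\lambda)$ and $(\theta',\lambda')$ that satisfy (3) for two states. Their cross complementarity products obey

$$\frac{\theta\cdot\lambda'+\theta'\cdot\lambda}{\sigma}-2n_f=\sum_i\big(2\cosh(m_i'-m_i)-2\big)=:K(m'-m). \tag{9}$$

We have $K\ge0$ and $K(y)=|y|^2+O(|y|^4)$ near zero. On the central path, cross complementarity therefore measures squared distance in the metric of the logarithmic barrier. We let this distance shrink the next step, and otherwise allow the steps to grow slowly.

### 3.3 The discretization

Fix an integer $p\ge1$ and the Radau IIA coefficients $a_{ij}$ with $n_s\ge24p$ stages. For $N$ elements put

$$\Delta=N^{-1/2},\qquad\sigma=N^{-2p},\qquad\text{so that}\quad\sigma\le\Delta^4,\quad\Delta^{n_s}\le\sigma^6.$$

Start from $x_0=\xi$, $t_0=0$ and $w_0=1/(\sigma\Delta)$. For $n=0,\dots,N-1$ impose

$$\begin{aligned}
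&h_nw_n=T-t_n,\qquad t_{n+1}=t_n+h_n,\\
&x_{n,i}=x_n+h_n\sum_ja_{ij}F(x_{n,j})\theta_{n,j},\qquad x_{n+1}=x_{n,n_s},\\
&\kappa_n=(\theta_n\cdot\lambda_{n+1}+\theta_{n+1}\cdot\lambda_n)/\sigma-2n_f,\\
&w_{n+1}=(1-\Delta+\kappa_n/\Delta)\,w_n+\Delta^{-1/2}.
\end{aligned} \tag{10}$$

The system also includes (3) at $x_0$ and at every stage, with positive $\theta$. The values at $x_n$ are denoted by $\theta_n,\lambda_n$. This is a square system of $O(N)$ smooth equations. Its output is $X_N(\xi)=x_N$.

## 4 Convergence theory

Assumption 1 is in force throughout. We first prove two estimates for smoothed solutions, and then treat the order and the sensitivities of (10).

Both estimates compare a smoothed solution with an arc. Put $y=x-\bar x$, $d=\theta-\bar\theta\in\mathcal T$, $z=\pi(\lambda-\bar\lambda)$ and $S=\bar M^{-1}$. Then

$$\begin{aligned}\dot y&=F(\bar x)d+(F(x)-F(\bar x))\theta,\\ \dot z&=\bar Md+R,\qquad R=\pi\big[(M(x)-M(\bar x))\theta-\bar\lambda\circ\theta\big].\end{aligned} \tag{11}$$

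Since $\bar\theta$ and $\bar\lambda$ have disjoint supports,

$$d^{(j)}\cdot z^{(k)}=\theta^{(j)}\cdot\lambda^{(k)}-\bar\theta^{(j)}\cdot\lambda^{(k)}-\theta^{(j)}\cdot\bar\lambda^{(k)}. \tag{12}$$

### 4.1 The barrier length of a trajectory

**Theorem 5.** *Under Assumption 1, for every $\gamma>0$ there is a constant $C$ such that all smoothed solutions starting in $\mathcal K$ satisfy*

$$\int_0^T|\dot m|\,\mathrm dt\le C\sigma^{-\gamma}.$$

*Proof.* Let $\gamma\le1$. Let $L(\tau_0)$ be the supremum of $\int|\dot m|$ over all such solutions and all intervals of length at most $\tau_0$. By (5), $L(\sigma)\le C$.

Fix an interval of length $\tau_0\in[\sigma,\sigma^\gamma]$, and put

$$\tau=\sigma^\gamma\tau_0,\qquad\varrho=\sqrt{\sigma\tau_0},\qquad\varepsilon=\sigma^3.$$

*Step 1: windows.* The exact solution with the same value at the left endpoint stays within $C\varrho$ of $x$. By Lemmas 3 and 4, it is approximated with accuracy $\sigma^8$ by boundedly many arcs.

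On each arc of length at least $\tau$ we have $\bar\lambda_i\ge-\varepsilon$. We also have $\bar\theta_i\ge-\varepsilon$, because $\bar\theta$ is Lipschitz and its averages over intervals of length $\sigma^4$ are at least $-\sigma^4$.

Let $\phi\ge\varepsilon$ be any of the functions $\bar\theta_i+2\varepsilon$ and $\bar\lambda_i+2\varepsilon$. A Taylor polynomial of bounded degree approximates $\phi$ in $C^2$ within $\varepsilon/2$. Mark the real parts of the complex zeros of these polynomials, and the endpoints of all arcs. The number of marks is bounded.

A *window* is a subinterval of length $\tau$ at distance at least $\tau$ from all marks. Factorizing the polynomials shows that on a window

$$|\phi^{(j)}|\le C\tau^{-j}\phi\qquad(j=1,2). \tag{13}$$

*Step 2: energy estimates on a window.* The quantities $y$, $\lambda-\bar\lambda$, $z$ and $\bar\lambda\circ\theta=\sigma e-(\lambda-\bar\lambda)\circ\theta$ are $O(\varrho)$. From (11) and (13),

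$$|R|\le C\varrho,\qquad|\dot R|\le C\big(|\dot z|+\varrho|\dot m|+\varrho/\tau\big).$$

Since $d=S(\dot z-R)$, we have $d\cdot z=\frac12\frac{\mathrm d}{\mathrm dt}(z\cdot Sz)+O(\varrho^2)$. Integrating (12) with $j=k=0$ gives

$$\int\big[(\bar\theta+2\varepsilon e)\cdot\lambda+(\bar\lambda+2\varepsilon e)\cdot\theta\big]\,\mathrm dt\le C\varrho^2. \tag{14}$$

Choose a cutoff $0\le\chi\le1$ that is supported in the window, equals one on its middle half, and satisfies $|\dot\chi|\le C/\tau$. Put

$$P=\int\chi^4|\dot m|^2,\qquad Q=\int\chi^2|\dot z|^2.$$

Integrate (12) for $(j,k)=(0,1)$ against $\chi^2$. On the left, $d\cdot\dot z\ge c|\dot z|^2-C\varrho^2$. On the right, $\theta\cdot\dot\lambda=\sigma\sum_i\dot m_i$. In the remaining terms we move the derivative off $\lambda$ and use (13) and (14). This gives

$$Q\le C\big(\sigma\sqrt{\tau P}+\varrho^2/\tau\big).$$

Next integrate (12) for $j=k=1$ against $\chi^4$. We have $\dot\theta\cdot\dot\lambda=-\sigma|\dot m|^2$. After moving the derivatives off $\lambda$ and $\theta$, the two mixed terms contribute $O(\varrho^2/\tau^2)$. On the left,

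$$\dot d\cdot\dot z=\tfrac12\tfrac{\mathrm d}{\mathrm dt}(\dot z\cdot S\dot z)+O\big(|\dot z|^2+|\dot z|(|R|+|\dot R|)\big).$$

Integration by parts and Young's inequality yield

$$\sigma P\le C\big(Q/\tau+\varrho^2/\tau^2+\tau\varrho^2P\big).$$

The last term is absorbed on the left, since $\tau\varrho^2=\sigma\tau\tau_0$. Inserting the bound for $Q$ gives $P\le C\tau_0/\tau^2$. So the integral of $|\dot m|$ over the middle half is at most $\sqrt{\tau P}\le C\sigma^{-\gamma/2}$.

*Step 3: recursion.* The interval is covered by $C\sigma^{-\gamma}$ middle halves of windows and boundedly many intervals of length $\tau$ near the marks. Therefore

$$L(\tau_0)\le C\sigma^{-3\gamma/2}+C\,L(\sigma^\gamma\tau_0).$$

After at most $\lceil1/\gamma\rceil$ iterations we obtain $L(\sigma^\gamma)\le C\sigma^{-3\gamma/2}$. Hence the total length is at most $C\sigma^{-5\gamma/2}$, and $\gamma$ was arbitrary. ∎

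### 4.2 The barrier speed controls all derivatives

The step size rule sees only $\dot m$. The next result shows that this suffices, even though the system is stiff.

**Proposition 6.** *Let $\gamma>0$ and $k\ge1$. If $\tau\le\sigma^\gamma$ and a smoothed solution satisfies $|\dot m|\le1/\tau$ on $[t_0-\tau,t_0]$, then $|m^{(k)}(t_0)|\le C\tau^{-k}$.*

*Proof.* By (5) we may assume $\tau\ge n_f^2\sigma$. Put $\varrho=\sqrt{\sigma\tau}$ and $I=\{i:\lambda_i(t_0)\le\varrho\}$. This set meets every block. Each $\lambda_i$ and $\theta_i$ varies by a factor of at most three on the interval. Hence (7) holds with $\varepsilon=3\varrho$, and Lemma 3 provides an arc.

For $i\notin I$ we get $|\bar\lambda_i|\le C\lambda_i$. For $i\in I$, the integrals of $\bar\theta_i$ over subintervals are $O(\tau\theta_i)$.

A function $\phi$ with uniformly bounded derivatives of all orders satisfies $\tau^j|\phi^{(j)}|\le C(\sup|\phi|+\sigma)$ on this interval. This follows from Markov's inequality for a Taylor polynomial of degree above $j$ and $1/\gamma$. Consequently, for all $i$ and $j$,

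$$\tau^j|\bar\lambda_i^{(j)}|\le C\lambda_i,\qquad\tau^j|\bar\theta_i^{(j)}|\le C\theta_i. \tag{15}$$

From now on derivatives refer to $s=(t-t_0)/\tau\in[-1,0]$. Replace $y,z,d,R$ by $y/\varrho$, $z/\varrho$, $\tau d/\varrho$, $\tau R/\varrho$. Then $y$ and $z$ are bounded, and

$$y'=F(\bar x)d+\tau A_1[y,\theta],\qquad z'=\bar Md+R,\qquad R=\tau A_2[y,\theta]-\varrho\,\pi(\bar\lambda/\lambda). \tag{16}$$

The maps $A_1,A_2$ are bilinear, with coefficients that are smooth in $(x,\bar x)$. In these variables the right side of (12) is divided by $\sigma$.

We prove by induction that on $[-2^{1-k},0]$ the derivatives $m',\dots,m^{(k-1)}$ are bounded and $m^{(k)}$ is bounded in $L^2$. This holds for $k=1$. Assume it for $k-1$, and put

$$\beta=1+|m^{(k-1)}|,\qquad\omega=\beta+|m^{(k)}|.$$

Set $b_j=1$ for $j\le k-2$, $b_{k-1}=\beta$ and $b_k=\omega$. Since $m'$ is bounded, $b_ib_j\le Cb_{i+j}$ whenever $i+j\le k$. The chain rule, (12) and (15) give

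$$|d^{(j-1)}\cdot z^{(j)}|\le Cb_{j-1}b_j\quad(1\le j\le k),\qquad d^{(k)}\cdot z^{(k)}=-|m^{(k)}|^2+O(\beta\omega). \tag{17}$$

We claim that

$$|d^{(j-1)}|^2+|z^{(j)}|^2+|y^{(j)}|^2\le Cb_{j-1}b_j\qquad(1\le j\le k). \tag{18}$$

If this holds below $j$, then differentiating (16) gives

$$z^{(j)}=\bar Md^{(j-1)}+O(b_{j-1}),\qquad y^{(j)}=F(\bar x)d^{(j-1)}+O(b_{j-1}).$$

Multiplying the first relation by $d^{(j-1)}$ and using (17) proves (18) for $j$.

It follows that $R^{(k)}=O(\omega)$ and $d^{(k)}=Sz^{(k+1)}+O(\omega)$. The energy $\mathcal E=z^{(k)}\cdot Sz^{(k)}$ satisfies $0\le\mathcal E\le C\beta\omega$, and (17) gives

$$\tfrac12\mathcal E'+|m^{(k)}|^2\le C\beta^{1/2}\omega^{3/2}.$$

By Young's inequality, $\mathcal E'+|m^{(k)}|^2\le C\beta^2$. Multiply by $\chi^2$, where $\chi=s+2^{2-k}$, and integrate over $[-2^{2-k},0]$:

$$\int\chi^2|m^{(k)}|^2\le C\int\beta^2+C\int\chi\beta\omega.$$

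Since $\beta$ is bounded in $L^2$, the left side is bounded. The embedding $H^1\subset L^\infty$ bounds $m^{(k-1)}$ on $[-2^{1-k},0]$ and completes the induction. ∎

### 4.3 Existence, uniqueness and order

**Theorem 7.** *Let Assumption 1 hold and choose the parameters as in Section 3.3. There are $N_0$ and $C$ such that for all $N\ge N_0$ and $\xi\in\mathcal K$:*

*(a) System (10) has exactly one solution with positive $\theta$. Its Jacobian is nonsingular there, and $X_N$ is $C^\infty$.*

*(b) The last grid point satisfies $0<T-t_N\le T\exp(-N^{1/4}/2)$.*

*(c) Each $x_n$ is within $CN^{-p}$ of the exact solution at time $t_n$, and $|X_N(\xi)-X(\xi)|\le CN^{-p}$.*

*Proof.* Since $\kappa_n\ge0$, induction gives

$$w_n\ge\Delta^{-3/2},\qquad0<h_n\le T\Delta^{3/2},\qquad h_{n+1}\le\frac{h_n}{1-\Delta+\kappa_n/\Delta}. \tag{19}$$

The system is block triangular, so (a) follows from Section 2.2 and Lemma 11. Below, $x(t)$ and $m(t)$ belong to the smoothed solution starting at $\xi$.

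*Step 1: adapted grids.* Let $\Lambda\ge8(1+T)$. Call a grid *$\Lambda$-adapted up to time $t$* if

$$h_0\le2T\sigma\Delta,\qquad h_n\le2T\Delta^{3/2},\qquad h_{n+1}\le(1+2\Delta)h_n,$$

and if $h_n|\dot m|\le\Lambda\Delta$ on each element up to time $t$. We claim that then

$$|m^{(k)}(t)|\le C_k(\Lambda\Delta/h_n)^k\qquad\text{if }t\in[t_n,t_{n+1}], \tag{20}$$

with $C_k$ independent of $\Lambda$.

Put $\tau=h_n/(2\Lambda\Delta)\le\sigma^{1/(8p)}$ and $j=\lceil1/(\Lambda\Delta)\rceil$. Note that $(1+2\Delta)^j\le2$. If $n<j$, then $\tau\le\sigma$ and (5) applies. Otherwise each of the preceding $j$ elements has length at least $h_n/2$. Hence $|\dot m|\le1/\tau$ on $[t-\tau,t]$, and Proposition 6 applies.

From here on, constants other than $C_k$ may depend on $\Lambda$. By (20), $|x^{(n_s+1)}|\le C(\Delta/h_n)^{n_s}$. Radau IIA has stage order $n_s$, so $x(t)$ satisfies the stage equations with defects $O(h_n\Delta^{n_s})$. On a grid adapted up to $t_n$, Lemma 11 therefore gives

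$$|x_n-x(t_n)|\le C\Delta^{n_s}\le C\sigma^6. \tag{21}$$

*Step 2: the computed grid is adapted.* Put $a_n=h_n|\dot m(t_n)|/\Delta$. By (5), $a_0$ is bounded. Fix $\Lambda$ so large that $a_0\le\Lambda/2$ and

$$C_2\Lambda^2+a-a^3\le-1\qquad\text{for all }a\ge\Lambda/4.$$

Suppose that the grid is adapted up to $t_n$ and that $a_n\le\Lambda/2$. As long as it stays adapted on the next element, (20) shows that $h_n|\dot m|/\Delta$ changes by at most $C_2\Lambda^2\Delta$. For large $N$ this is less than $\Lambda/2$. By continuity, the grid is adapted up to $t_{n+1}$.

By (21), the discrete values of $m$ have errors $O(\sigma^5)$. With (9) and (20) we obtain

$$\kappa_n=\Delta^2a_n^2+O(\Delta^3). \tag{22}$$

Now (19) yields

$$a_{n+1}\le a_n+\Delta\big(C_2\Lambda^2+a_n-a_n^3\big)+O(\Delta^2).$$

For large $N$, this gives $a_{n+1}\le a_n$ if $a_n\ge\Lambda/4$, and $a_{n+1}\le\Lambda/2$ otherwise. The induction is complete.

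*Step 3: the grid reaches the end.* By (9), (21) and Theorem 5 with $\gamma=1/(8p)$,

$$\sum_n\kappa_n/\Delta\le C\int_0^T|\dot m|\,\mathrm dt+C\le C\Delta^{-1/2}.$$

Sum the inequalities

$$\log w_{n+1}-\log w_n\le-\Delta+\kappa_n/\Delta+\Delta^{-1/2}/w_n.$$

Since $N\Delta=1/\Delta$, $w_N\ge1$ and $\log w_0=O(\log N)$, we get $\sum_n1/w_n\ge\Delta^{-1/2}/2$ for large $N$. As $T-t_N=T\prod_n(1-1/w_n)$, part (b) follows.

Part (c) follows from (b), (21) and Lemma 2, because $\sqrt\sigma=N^{-p}$. ∎

### 4.4 Differentiating through the grid

The grid can move rapidly with $\xi$, for instance near grazing. We show that this motion does not spoil the derivative.

**Theorem 8.** *Under the hypotheses of Theorem 7, $\|\mathrm DX_N(\xi)-\mathrm DX^\sigma(\xi)\|\le CN^{-p}$ for all $\xi\in\mathcal K$.*

*Proof.* *Step 1: the error on a prescribed grid.* Regard $\epsilon_n=x_n-x(t_n)$ as a function of $\xi$ and of independent step sizes $h_j(1+\eta_j)$.

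Changes of size $\sigma^4$ in $(\xi,\eta)$, in the maximum norm, change $x$ at corresponding times by $O(\sigma^4)$ and $\dot m$ by $O(\sigma^2)$. The grid thus remains $2\Lambda$-adapted, and $\epsilon_n=O(\sigma^6)$ on this neighborhood.

The first derivatives of the stages solve the linearized stage equations with defects $O(h_j)$, so they are bounded by Lemma 11. The second derivatives solve them with defects $O(h_j\sigma^{-2})$, so they are $O(\sigma^{-2})$. By (6), the same bounds hold for $x(t_n)$. Taylor's formula with increment $\sigma^4$ now gives

$$\|\mathrm D_{(\xi,\eta)}\epsilon_n\|\le C\sigma^2. \tag{23}$$

*Step 2: stability of the grid recursion.* Continue the recursion for three further steps, which does not affect the estimates above. Put $Z_n=(t_n,\log w_n)$ and define

$$\Psi(t,u)=\Big(t+h,\ u+\log\big[1-\Delta+K(m(t+h)-m(t))/\Delta+\Delta^{-1/2}\exp(-u)\big]\Big),$$

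where $h=(T-t)\exp(-u)$. By (21), $Z_{n+1}=\Psi(Z_n)+(0,O(\sigma^5))$.

At step $n$ we measure time in units of $h_n/\Delta$. By (22), consecutive units differ by a factor $1+O(\Delta)$. In these units, (20) shows that $\Psi-\mathrm{id}$ and its first two derivatives are $O(\Delta)$ on the segment $[Z_n,Z_{n+1}]$.

The vector $v_n=(Z_{n+1}-Z_n)/\Delta$ is bounded and has time component one. Taylor's formula gives

$$\mathrm D\Psi(Z_n)v_n=v_{n+1}+O(\Delta^2).$$

Let $o=(0,1)$ and $\ell_n=\Delta^{-1/2}/w_n\le\Delta$. Direct differentiation and (22) give

$$\begin{aligned}\mathrm D\Psi(Z_n)o&=(-\Delta,\ 1-2\Delta a_n^2-\ell_n)+O(\Delta^2),\\ \Delta v_{n+1}&=(\Delta,\ -\Delta+\Delta a_n^2+\ell_n)+O(\Delta^2).\end{aligned}$$

With respect to the bases $(v_n,o)$ and $(v_{n+1},o)$, the matrix of $\mathrm D\Psi(Z_n)$ is therefore

$$\begin{pmatrix}1&-\Delta\\0&1-\Delta-\Delta a_n^2\end{pmatrix}+O(\Delta^2).$$

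Its $\ell^1$ operator norm is at most $1+C\Delta^2$.

*Step 3: coupling.* Let $\delta$ denote the derivative of the solution of (10) in a unit direction of $\xi$. Let $Q_n$ be the largest $\ell^1$ norm of the coordinates of $\delta Z_j$ in the basis $(v_j,o)$, for $j\le n$. Then $Q_0=0$ and $|\delta h_j|/h_j\le CQ_j$.

For $j=n,n+1$, estimate (23) gives

$$\delta x_j=\dot x(t_j)\delta t_j+\partial_\xi x(t_j)+O\big(\sigma^2(1+Q_n)\big). \tag{24}$$

Hence $\delta[m(x_j)]=\dot m(t_j)\delta t_j+O(\sigma^{-1}+\sigma Q_n)$. The gradient of $K$ is $O(\Delta)$ at the increments in question. It changes by $O(\sigma^5)$ when discrete increments are replaced by exact ones. Thus

$$\delta Z_{n+1}=\mathrm D\Psi(Z_n)\delta Z_n+O(\sigma^{-1}+\sigma Q_n).$$

We conclude that $Q_{n+1}\le(1+C\Delta^2)Q_n+C/\sigma$. Since $N\Delta^2=1$, this gives $Q_N\le CN/\sigma$.

For $j=N$ the last term of (24) is $O(N\sigma)=O(N^{-p})$. By Theorem 7(b), both $\delta t_N$ and $\partial_\xi x(t_N)-\partial_\xi x(T)$ decay faster than any power of $N$. ∎

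### 4.5 Convergence of discrete-time sensitivities

The exact map $X$ is only Lipschitz. We collect all limits of numerical sensitivities in

$$\mathcal D(\xi)=\big\{\lim_j\mathrm DX_{N_j}(\xi_j):\ N_j\to\infty,\ \xi_j\to\xi\big\}.$$

By Theorem 8 and Lemma 2, this map has nonempty values and is locally bounded. Its graph is closed.

Consider a curve $\xi(r)$ of initial values. We call $r$ *regular* if the following hold nearby:

- The curve is $C^1$.
- The solutions have a fixed finite number of distinct switching times in $(0,T)$, which are $C^1$ in $r$.
- The active sets at these times, between them, and at $0$ and $T$ do not depend on $r$.
- Between switching times, all active modes have $\theta_i>0$.

**Theorem 9.** *Under the hypotheses of Theorem 7, $\mathcal D$ is a conservative Jacobian of $X$. That is, for every Lipschitz curve $\xi(r)$ and almost every $r$,*

$$\frac{\mathrm d}{\mathrm dr}X(\xi(r))=B\,\xi'(r)\qquad\text{for all }B\in\mathcal D(\xi(r)). \tag{25}$$

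*The identity also holds at every regular $r$. Moreover, $\mathcal D(\xi)=\{\mathrm DX(\xi)\}$ for almost every $\xi$.*

*Proof.* *Step 1: variation bounds.* Put $A=\sum_i\theta_i\mathrm Df_i(x)$, so that $\mathrm Df_\sigma=A-G\nabla gW\nabla g^\top$.

If $\delta x$ solves the smoothed variational equation, then $z=\nabla g^\top\delta x$ satisfies $\dot z=-MWz+O(|\delta x|)$, and $\delta\theta=-Wz$. Lemmas 2 and 12 give $\int|\delta\theta|\le C|\delta x(0)|$.

Taking $\delta x=\dot x$ bounds the variation of $\theta$. Helly's theorem lets us pass to $\sigma=0$. Exact multipliers therefore satisfy

$$\operatorname{Var}\theta\le C,\qquad\int_0^T|\theta(t;\xi)-\theta(t;\tilde\xi)|\,\mathrm dt\le C|\xi-\tilde\xi|. \tag{26}$$

*Step 2: limiting adjoints.* Fix $B\in\mathcal D(\xi)$ and a vector $\psi_T$. By Theorem 8, $B$ is a limit of smoothed sensitivities. The corresponding adjoints solve

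$$-\dot\psi=A^\top\psi-\nabla g\,Wz,\qquad z=\nabla g^\top G\psi,\qquad\psi(T)=\psi_T.$$

They are bounded, and $-\dot z=-MWz+O(1)$. Lemma 12 in reversed time bounds $\int|Wz|$. Along a subsequence, $\psi$ and $\theta$ converge pointwise, and $-Wz\,\mathrm dt$ converges weakly to a $\mathcal T$-valued measure $\nu$. The limit $\psi$ is BV and satisfies

$$-\mathrm d\psi=A^\top\psi\,\mathrm dt+\nabla g\,\mathrm d\nu,\qquad\psi(T^+)=\psi_T,\qquad\psi(0^-)=B^\top\psi_T.$$

It has three further properties.

(i) The measure $\nu_i$ is supported where $i$ is active, since $w_{ij}\le\sigma/\lambda_i^2$.

(ii) The product $\psi\cdot\dot x$ is almost everywhere constant, since it is constant before the limit.

(iii) Let $\hat z=\sum\theta_j^2z_j/\sum\theta_j^2$ in each block. This function is BV, and $z_i=\hat z$ almost everywhere on $\{\theta_i>0\}$. Indeed, (4) gives $\int\theta_i^2|z_i-\hat z|\le C\sigma$ before the limit.

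*Step 3: good parameters.* Write $x(t,r)$ and $\theta(t,r)$ for the exact solution starting at $\xi(r)$. A *type* of the point $(t,r)$ consists of:

- its active set $I$;
- the smallest sets $I^-$ and $I^+$ that support $\theta(\cdot,r)$ almost everywhere on some left and some right neighborhood of $t$;
- rational endpoints for these two neighborhoods.

Points with $t=0$ or $t=T$ have separate, one-sided types. There are countably many types.

Call $r$ *good* if three conditions hold. First, $\xi$ and $X\circ\xi$ are differentiable at $r$. Second, the map $(t,r)\mapsto(x,\int_0^t\theta)$ is differentiable at $(t,r)$ for almost every $t$. Third, for every $t_0\in[0,T]$ there are points $(t_j,r_j)\to(t_0,r)$ that share one type with $(t_0,r)$ and satisfy $r_j\ne r$ and $t_j-t_0=O(|r_j-r|)$.

By (26), Rademacher's theorem and Lemma 13, almost every $r$ is good. Regular $r$ are good as well, because each arc is then a trajectory of a fixed smooth vector field and its endpoints move differentiably. We prove (25) for good $r$.

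By (26) and the second condition, the measures $(\theta(t,r')-\theta(t,r))\,\mathrm dt/(r'-r)$ converge weakly on $(0,T)$, as $r'\to r$, to a $\mathcal T$-valued measure $\tilde\nu$. Hence $y=\partial_rx$ has a BV representative with

$$\mathrm dy=Ay\,\mathrm dt+F\,\mathrm d\tilde\nu.$$

On any open interval where $\theta_i(\cdot,r)=0$, the quotients are nonnegative for $r'>r$ and nonpositive for $r'<r$. So $\tilde\nu_i$ vanishes there.

We now show that the BV function $\psi\cdot y$ is constant.

*Step 4: there are no jumps.* Fix $t_0\in(0,T)$ and points $(t_j,r_j)$ as above. Define

$$y_j(s)=\frac{x(t_j+s,r_j)-x(t_0+s,r)}{r_j-r}.$$

Along a subsequence, $(t_j-t_0)/(r_j-r)\to c$ and $y_j(0)\to\zeta$. Both base points have active set $I$, so $\pi_I\nabla g^\top\zeta=0$. By (i), $\psi^+\cdot\zeta=\psi^-\cdot\zeta$.

For almost every small $s$ we have $y_j(s)\to(y+c\dot x)(t_0+s)$. The dynamics, (26) and the common type give

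$$y_j(s)-y_j(0)\in F(x(t_0,r))\,\mathcal T_{I^\pm}+O(|s|)\qquad(\pm s>0).$$

By (iii) and the minimality of $I^\pm$, the components of $z^\pm$ in $I^\pm$ agree within each block. Thus $\psi^\pm$ annihilates $F\mathcal T_{I^\pm}$. Letting $j\to\infty$ and then $s\to0$ gives

$$\psi^\pm\cdot(y^\pm+c\dot x^\pm)=\psi^\pm\cdot\zeta.$$

Together with (ii), this shows that $\psi^+\cdot y^+=\psi^-\cdot y^-$.

At $t_0=0$ and $t_0=T$ the same argument applies on one side, with $c=0$. It gives

$$(\psi\cdot y)(0^+)=\psi_T\cdot B\xi',\qquad(\psi\cdot y)(T^-)=\psi_T\cdot(X\circ\xi)'. \tag{27}$$

*Step 5: there is no continuous change.* The nonatomic part of $\mathrm d(\psi\cdot y)$ is that of

$$z\cdot\mathrm d\tilde\nu-(\nabla g^\top y)\cdot\mathrm d\nu.$$

In the first term we may subtract $\hat z$ in each block. Near a continuity point with $z_i\ne\hat z$ we have $\theta_i=0$ almost everywhere, hence $\tilde\nu_i=0$. So this term contributes nothing.

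For the second term, take $t_0$, $I$ and $(t_j,r_j)$ as in Step 4, and put

$$\phi(s)=\pi_I\big[g(x(t_j+s,r_j))-g(x(t_0+s,r))\big].$$

For small $s\ge0$, the difference $d$ of the two multipliers lies in $\mathcal T_I$, and

$$\phi(0)=0,\qquad\dot\phi=M_Id+O(|r_j-r|),\qquad d\cdot\phi\le0.$$

Gronwall's lemma in the metric $M_I^{-1}$ gives $|\phi(s)|\le Cs|r_j-r|$. In the limit, $\pi_I\nabla g^\top(y^++c\dot x^+)=0$.

If $\pi_I\nabla g^\top\dot x^+\ne0$, then $t_0$ is isolated from the right among the times with active set $I$. There are only countably many such times. Outside a countable set we thus have $\pi_{\mathcal I(x)}\nabla g^\top y=0$. By (i), the second term also contributes nothing.

So $\psi\cdot y$ is constant, and (27) proves (25).

Finally, the set where $\mathcal D$ is not a singleton is measurable, since $\mathcal D$ is locally bounded with closed graph. The last assertion follows from (25) on coordinate lines and Fubini's theorem. ∎

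## 5 Smooth switch detection in direct optimal control

Fix $N_{\rm ctrl}$ control intervals of length $T$ with constant controls $q_k$. Collect the controls and any further parameters in a vector $q$, restricted to a compact convex set $\mathcal Q$. Running costs are appended to the state. For smooth functions $\Phi$ and $\bar s$, consider

$$\min_{q\in\mathcal Q}\ J(q)=\Phi(s_{N_{\rm ctrl}},q),\qquad s_0=\bar s(q),\quad s_{k+1}=X(s_k,q_k).$$

Replacing $X$ by the equations (10) on each interval gives a smooth nonlinear program in multiple shooting form. Let $J_N$ be its reduced objective. Let $\mathcal D_J(q)$ be the set of limits of $\nabla J_{N_j}(q^j)$ as $N_j\to\infty$ and $q^j\to q$, and let $\mathcal N_{\mathcal Q}$ denote the normal cone.

**Theorem 10.** *Under the hypotheses of Theorem 7, the following hold.*

*(a) For large $N$, every $q\in\mathcal Q$ extends to exactly one feasible point. The equality constraints have linearly independent gradients, and the KKT points correspond to the solutions of $0\in\nabla J_N(q)+\mathcal N_{\mathcal Q}(q)$.*

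*(b) We have $|J_N-J|\le CN^{-p}$ on $\mathcal Q$. Every strict local minimizer of $J$ is a limit of local minimizers of $J_N$.*

*(c) Every limit point of KKT points as $N\to\infty$, and every local minimizer of $J$, satisfies*

$$0\in\mathcal D_J(q)+\mathcal N_{\mathcal Q}(q). \tag{28}$$

*(d) The map $\mathcal D_J$ is a conservative gradient of $J$, and it equals $\{\nabla J\}$ almost everywhere. It also equals $\{\nabla J(q)\}$ if, along every line through $q$, the point $q$ is regular on all control intervals.*

*Proof.* By Theorem 7(a), the Jacobian of the equality constraints with respect to the variables other than $q$ is block triangular and nonsingular. The conditions $\theta>0$ are inactive. This proves (a).

Part (b) follows from Theorem 7(c) and the Lipschitz continuity of $X$. For its second claim, minimize $J_N$ on a small ball around the strict minimizer.

The first claim of (c) holds because the gradients $\nabla J_N$ are bounded and the normal cone has a closed graph. For the second, minimize $J_N+|\cdot-q|^2$ near the local minimizer $q$ and pass to the limit.

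Each element of $\mathcal D_J$ arises by the chain rule from elements of $\mathcal D$ on the control intervals. Along a Lipschitz curve $q(r)$, the states $s_k(r)$ are Lipschitz. Applying Theorem 9 interval by interval proves (d). ∎

Return to Example 1, with the drift cut off outside the relevant range of $t$. The smoothed variational equation is scalar and homogeneous, so $\partial_qx(1)>0$. By Theorem 8, $J_N'\le-1+CN^{-p}$ on $\mathcal Q$. For large $N$, the only KKT point is therefore the true minimizer $q=\frac18$.

## 6 Summary

On the central path, cross complementarity measures distance in the barrier metric, and smoothed trajectories are short in that metric. For dissipative Filippov systems with smooth data and transversal surfaces, this yields a smooth and uniquely solvable discretization of any prescribed order. Its limiting sensitivities form a conservative Jacobian, whatever the switching behavior of the trajectories.

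The results have the following limits:

- They are asymptotic and assume exact arithmetic. The stage count $24p$ comes from crude estimates, and we report no numerical experiments.
- We prove a rate for $\mathrm DX_N-\mathrm DX^\sigma$, but none for $\mathrm DX_N-\mathrm DX$.
- At degenerate points, condition (28) may be weaker than Clarke stationarity.
- Nonsymmetric couplings, state constraints and refinement of the control grid are not covered.

## Appendix A. Auxiliary results needed for Theorems 7–9

The Radau IIA matrix $\mathsf A=(a_{ij})$ is invertible, its last row consists of the positive weights $b_i$, and it has two further properties [8, Sections IV.12 and IV.14].

- There is a positive diagonal matrix whose product with $\mathsf A^{-1}$ has a positive definite symmetric part.
- If $Y_i=y+h\sum_ja_{ij}k_j$, then $|Y_{n_s}|^2\le|y|^2+2h\sum_ib_i\langle Y_i,k_i\rangle$ in every scalar product.

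We write $|y|_x^2=y\cdot G(x)^{-1}y$.

**Lemma 11.** *For $h$ below a threshold independent of $\sigma$, the stage equations for $f_\sigma$ starting at $x$ have a unique solution $(x_i)$, and their Jacobian is nonsingular. If $(\tilde x_i)$ satisfies the equations starting at $\tilde x$ with defects of size at most $\delta$, then*

$$|x_i-\tilde x_i|\le C(|x-\tilde x|+\delta),\qquad|x_{n_s}-\tilde x_{n_s}|_{x_{n_s}}\le(1+Ch)|x-\tilde x|_x+C\delta.$$

*The same bounds hold for the linearized equations.*

*Proof.* Since $f_\sigma$ is bounded, Brouwer's theorem gives a solution, and $x_i-x=O(h)$.

Put $Y_i=x_i-\tilde x_i$, $y=x-\tilde x$ and $k_i=f_\sigma(x_i)-f_\sigma(\tilde x_i)$. Inverting $\mathsf A$ gives $h|k|\le C(|Y|+|y|+\delta)$. By (6),

$$Y_i\cdot G(x)^{-1}k_i\le C|Y_i|^2+Ch|Y_i||k_i|\le C(|Y|+|y|+\delta)^2.$$

The first property of $\mathsf A$ now yields

$$|Y|^2\le C|Y|(|y|+\delta)+Ch(|Y|+|y|+\delta)^2.$$

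This proves the first bound and uniqueness. For $\delta=0$, the second property gives the second bound. For $\delta>0$, compare both sets of stages with the unperturbed step from $\tilde x$.

The same computation, with the infinitesimal form of (6), applies to the linearized equations. It also shows that they are nonsingular. ∎

**Lemma 12.** *Along a smoothed solution, in either direction of time, let $\dot z=-MWz+\rho$. Then*

$$\int|Wz|\,\mathrm dt\le C\Big(\sup|z|+\int|\rho|\,\mathrm dt\Big).$$

*Proof.* Fix a point $\bar x$ with active set $I$. Equip $\mathcal T_I$ with the scalar product $\langle\zeta,\zeta'\rangle=\zeta\cdot M(\bar x)\zeta'$. Consider the orthogonal projections onto the hyperplanes $\langle\alpha_{ij},\zeta\rangle=\pm2$, for pairs in $I$.

Every sequence obtained by successive orthogonal projections onto members of a finite family of hyperplanes is bounded [1]. Hence the set of all images of $0$ under finite products of these projections is bounded. Otherwise, since projections are nonexpansive, we could concatenate products to obtain an unbounded sequence. The closed convex hull $\mathcal Z$ of this set is compact and invariant under the projections.

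Let $V(z)=\max_{\zeta\in\mathcal Z}\zeta\cdot z$, and let $\zeta$ be a maximizer. The projections move $\zeta$ along $\alpha_{ij}$ and cannot increase $\zeta\cdot z$. Therefore $\pm\alpha_{ij}\cdot z>0$ implies $\pm\langle\alpha_{ij},\zeta\rangle\ge2$. For $x$ near $\bar x$, it implies $\pm\zeta\cdot M(x)\alpha_{ij}\ge1$.

Pairs not contained in $I$ have $w_{ij}=O(\sigma)$ near $\bar x$. There we obtain, almost everywhere,

$$\frac{\mathrm d}{\mathrm dt}V(z)=\zeta\cdot\dot z\le-\sum w_{ij}|\alpha_{ij}\cdot z|+C(|z|+|\rho|).$$

By compactness and the bound on $\dot x$, the horizon splits into boundedly many intervals on each of which one such estimate applies. Integrating proves the lemma. ∎

The last lemma is a classical fact about tangent directions of plane sets, cf. [17, Chapter IX].

**Lemma 13.** *Let $\mathcal S\subset[0,T]\times\mathbb R$ be any set. For almost every $r$, each $(t,r)\in\mathcal S$ is a limit of points $(t_j,r_j)\in\mathcal S$ with $r_j\ne r$ and $t_j-t=O(|r_j-r|)$.*

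*Proof.* Suppose the conclusion fails at $(t,r)$. Then for each $\varepsilon>0$, all sufficiently close $(t',r')\in\mathcal S$ satisfy $|r'-r|\le\varepsilon|t'-t|$.

Taking $\varepsilon=1$, we can divide the exceptional points into countably many graphs of functions on subsets of $[0,T]$. For any $\varepsilon>0$, the domain of such a function is an increasing union of sets on which it is $\varepsilon$-Lipschitz below some fixed scale. Its image therefore has outer measure at most $\varepsilon T$, and so is null. ∎
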